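# Asymptotically Exact Pseudo-Dimension Bounds for Networks of Spiking Neurons with Nonlinear Synaptic Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schmitt stated the bound $O(WD\log(WDp))$ for the pseudo-dimension of spiking networks with $W$ parameters, depth $D$, and rational synaptic interactions of degree $p$. We determine the largest pseudo-dimension of these networks including the leading constant. Suppose that each neuron has at most $k$ synaptic clusters that use division, and that any two nodes are joined by at most one synapse. If $W/D\to\infty$ and $\log\log(2p)=o(W)$, the maximum is

$$(1+o(1))\,\frac W2\Big[(D+1)\log_2\frac WD+\log_2\big(p(k+1)\big)\Big]$$

for every even $D\ge4$, and whenever $D\to\infty$. The degree therefore enters additively and is not multiplied by the depth. The dependence on $k$, which the earlier bound omits, is necessary: a single neuron of degree two can have VC dimension $(1/4-o(1))W^2$.

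**Keywords:** spiking neurons, temporal coding, synaptic clusters, VC dimension, pseudo-dimension

## 1 Introduction

A synapse of a spiking neuron has two adjustable parameters, a weight and a delay. We ask how many bits each of them can contribute to the pseudo-dimension of a network, a quantity that bounds the number of examples needed for learning [2].

For neurons with rectangular pulses and linear summation, Maass and Schmitt [8] proved lower bounds of order $W\log W$ for one neuron and $W^2$ for networks of unrestricted depth. Schmitt [10] added rational interactions within clusters of synapses. His main theorem is the upper bound $O(WD\log(WDp))$, and a bound of this form is still the one reported in the survey [6]. More recent generalization bounds use covering numbers or Rademacher complexity and concern other neuron models [9, 12]. For ReLU networks, Bartlett, Harvey, Liaw, and Mehrabian [3] obtained the bounds $\Omega(WD\log(W/D))$ and $O(WD\log W)$.

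In this article we replace Schmitt's theorem by an asymptotic formula. For fixed $D$ and $p$, his explicit bound is $(6D+2+o(1))W\log W$. We show that for polynomial interactions, even $D\ge4$, and no parallel synapses, the true coefficient is $(D+1)/2$. Linear neurons already attain it. His degree term $2WD\log(p+1)$ becomes $\frac12W\log p$, again with the best constant. For rational interactions the number of clusters must also enter the bound. Without a restriction on this number the theorem of [10] is false, and we determine the correct dependence.

The upper bound starts from the description of firing times by sums along paths, used in [10, Theorem 5]. The lower bound uses bit extraction [4], with several bits per layer as in [3]. Bit extraction has also been used to count causal pieces of spiking networks [5]. To reach the exact constant, our construction extracts almost $\log(W/D)$ bits in every layer. It also stores independent information in three places: the delays, the order in which the synapses become active, and the weights.

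Sections 2 and 3 contain the definitions. The upper bound is proved in Section 4, and the lower bounds and exact formulas in Section 5. Section 6 compares the results with [10], and Section 7 lists the cases that remain open.

## 2 Spiking Neurons and Synaptic Clusters

We use the model of [10]. A *network* is a finite directed acyclic graph whose edges are called synapses. Nodes without incoming synapses are input nodes, and the others are neurons. One neuron, reachable from every node, is the output node. The *level* of a node is the length of a longest path ending in it, and the *depth* is the level of the output node. A network is *simple* if it has no parallel synapses. We treat both simple and general networks.

Synapse $i$ has a weight $w_i\in\mathbb R$ and a delay $d_i\ge0$. Neuron $v$ has a threshold $\theta_v$. A network with $E$ synapses and $U$ neurons thus has $2E+U$ parameters.

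Computation takes place in a fixed interval $[t_0,t_1]$, where $0\le t_0<t_1$, and each node fires at most once. Synapse $i$ is *active* at time $t$ if $w_i\ne0$ and its presynaptic node fires at a time $\tau_i\in[t_0,t_1]$ with

$$\tau_i+d_i\le t<\tau_i+d_i+1.$$

Let $J_v(t)$ be the set of active incoming synapses of $v$.

Each neuron has a family $\mathcal I_v$ of subsets of its synapses, the *clusters*, which may overlap. For every subset $J$ of a cluster, the architecture specifies an *interaction* $f_J$. This is a rational function of $(w_i)_{i\in J}$ whose denominator has no real zero. Its degree is the sum of the degrees of numerator and denominator. The potential of $v$ is

$$P_v(t)=\sum_{I\in\mathcal I_v}f_{I\cap J_v(t)},$$

and $v$ fires at the first $t\in[t_0,t_1]$ with $P_v(t)\ge\theta_v$. A neuron is *linear* if its potential is the sum of the active weights. The input of the network is the vector of firing times of the input nodes. The output is the firing time of the output node, or $0$ if that node does not fire.

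Call a cluster $I$ *divisive* if some $f_J$ with $J\subseteq I$ is not a polynomial. A network has *type* $(p,k)$, where $p\ge1$ and $k\ge0$, if all interactions have degree at most $p$ and each neuron has at most $k$ divisive clusters. The number of other clusters is unrestricted. We write

$$q=p(k+1).$$

For networks with at most $W$ parameters we always assume that $k\le2^{W/2}$, and that $k=0$ if $p=1$. This loses nothing, because a neuron has fewer than $W/2$ synapses and an affine denominator without zeros is constant.

## 3 VC Dimension and Pseudo-Dimension

A class of binary functions *shatters* a finite set if it realizes every binary labeling of that set. Its *VC dimension* is the supremum of the sizes of shattered sets. The *pseudo-dimension* of a real-valued class $\mathcal F$ is the VC dimension of the functions $(s,y)\mapsto\mathbf 1[f(s)\ge y]$, $f\in\mathcal F$. For a network, $\mathcal F$ arises by varying the weights, delays, and thresholds. The VC dimension of a network is defined with one fixed output threshold $y$, so it is at most the pseudo-dimension.

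Let $\Psi(W,D,p,k)$ be the largest pseudo-dimension of a simple network of type $(p,k)$ with at most $W$ parameters and depth at most $D$. Let $\Psi^*(W,D,p,k)$ be the corresponding maximum when parallel synapses are allowed. Throughout, $W\ge4$ and $1\le D\le W$. We write $\log$ for the binary logarithm and $[n]$ for $\{1,\dots,n\}$.

## 4 Upper Bounds for Networks of Given Depth

The first result holds for all values of the parameters.

**Theorem 1.** *Let $\mathcal N$ be a network of type $(p,k)$ with at most $W$ parameters and depth at most $D$. Put $L=\lceil D/2\rceil$ if $\mathcal N$ is simple, and $L=D$ otherwise. The pseudo-dimension of $\mathcal N$ is at most*

$$\Big(1+O\Big(\frac1{\log\log W}\Big)\Big)\frac W2\Big[(2L+1)\log\frac WD+\log q\Big]+O(WD),$$

*where the implied constants are absolute.*

The proof partitions the delay space once for the whole network. After that, the weights of each neuron are examined only once. We need two counting lemmas. The first is Warren's theorem [11] in the form given by Goldberg and Jerrum [7].

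**Lemma 2.** *A list of $M\ge\nu$ real polynomials of degree at most $q$ in $\nu$ variables, where $q\ge1$, takes at most $(8eqM/\nu)^\nu$ sign vectors in $\{-1,0,1\}^M$.*

The second uses the standard device of specifying a path by alternate edges (compare [1]).

**Lemma 3.** *In the network of Theorem 1, at most $(eW/L)^L$ paths lead from input nodes to the output node.*

*Proof.* Such a path is determined by its set of synapses. In a simple network, the set of its first, third, fifth, … synapses suffices. Indeed, their endpoints together with the output node are exactly the nodes of the path, and these are visited in topological order. In both cases there are at most $\sum_{j\le L}\binom Wj\le(eW/L)^L$ paths. □

*Proof of Theorem 1.* Suppose that $m$ examples $(s,y)$ are shattered. We may assume $m\ge W$. Let $E\le W/2$ be the number of synapses.

The *candidate times* of an example $(s,y)$ are the constants $t_0,t_1,y$ and the affine functions

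$$\tau+\sum_{i\in Q}d_i+b \tag{1}$$

of the delays. Here $Q$ is any path, possibly a single node, and $b$ is an integer between $0$ and the length of $Q$. If $Q$ starts at an input node, $\tau$ is its firing time in $s$. Otherwise $\tau=t_0$. Every path is a segment of a path counted in Lemma 3. Hence each example has at most $K$ candidate times, where

$$K=(D+1)^3(eW/L)^L+3,\qquad \log K\le L\log(W/D)+O(D). \tag{2}$$

Partition the parameter domain according to the set of zero weights and the signs of all differences between candidate times of the same example. By Lemma 2, the number of parts is at most

$$2^E(8emK^2/E)^E\le(32emK^2/W)^{W/2}.$$

We refine this partition by treating the neurons in topological order. We maintain the following property: on each part and for each example, every treated neuron either never fires, or always fires at one fixed candidate time (1) whose path ends at that neuron. The input nodes have this property from the start.

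Let $v$ be the next neuron, with $n$ synapses, and fix a part. For each example, the beginnings and ends of the pulses arriving at $v$ are fixed candidate times. Their order, including ties and their positions relative to $t_0$ and $t_1$, is constant on the part. The neuron can fire only at $t_0$ or at one of these at most $2n$ times, and the active set at each of them is fixed. The required refinement is therefore given by the truth values of at most $(2n+1)m$ inequalities

$$\sum_{I\in\mathcal I_v}f_{I\cap J}-\theta_v\ge0.$$

Each inequality has at most $k$ nonconstant denominators, which we may take to be positive. Clearing them gives a polynomial of degree at most $q$ in $n+1$ variables. Put $\Lambda=\log(16eqm)$. By Lemma 2, the part splits into at most $2^{(n+1)\Lambda}$ pieces. It also splits into at most $2^{2^n}$ pieces, because there are only $2^n$ sets $J$.

Let $\delta=1/\log\log W\le1$. If $2^n\le\Lambda$, the second estimate is at most $2^\Lambda$. Otherwise $n>\log\Lambda\ge1/\delta$, so $n+1\le(1+\delta)n$. In either case there are at most $2^{(1+\delta)n\Lambda}$ pieces.

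Once the output node has been treated, the output for each example is, on each part, either $0$ or a fixed candidate time. Its comparison with $y$ is then constant on the part. Consequently,

$$2^m\le(32emK^2/W)^{W/2}\,(16eqm)^{(1+\delta)W/2}.$$

For $\mu=2m/W$ this gives

$$\mu\le X+3\log\mu,\qquad\text{where } X=2\log K+(1+\delta)\log(qW)+15.$$

Thus $\mu\le X+O(\log X)$, which is $(1+O(\delta))X$ because $X\ge\log W$. The theorem follows from (2) and $\log W\le\log(W/D)+D$. □

## 5 Networks That Attain the Bounds

In this section, asymptotic statements refer to any sequence of quadruples $(W,D,p,k)$ such that

$$W/D\to\infty\qquad\text{and}\qquad\log\log(2p)=o(W). \tag{3}$$

**Theorem 4.** *Assume (3). There are networks of type $(p,k)$ with at most $W$ parameters that have the following properties.*

*(a) For $D\ge3$, a simple network of depth at most $D$ has VC dimension at least*

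$$(1-o(1))\frac W2\Big[(D+1)\log\frac WD+\log q\Big].$$

*At most one of its neurons is nonlinear, and none is if $p=1$.*

*(b) With parallel synapses, (a) holds with $2D-2$ in place of $D+1$.*

*(c) For $p\ge2$, a single neuron has VC dimension at least $(1-o(1))\frac W2\log q$.*

The network consists of a storage neuron, which holds almost all the parameters, and a small decoder, which reads a selected bit of the firing time of that neuron.

We describe it with integer times in $[0,T+1]$, for an integer $T$ chosen below, and with pulses that never end. To realize this in the model, choose $\varepsilon>0$ with $\varepsilon(T+1)<\min(1,t_1-t_0)$. Replace each time $t$ by $t_0+\varepsilon t$ and each delay $d$ by $\varepsilon d$. Then no pulse ends during the period considered. Only events up to time $T$ will matter. An input node is *silent* if it fires at $T+1$, and input nodes that are not mentioned are silent.

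Fix $r=2^\rho$ and $H$, with integers $\rho,H\ge2$. Put $u_j=2r^{H-j}$ for $0\le j\le H$, and $u=u_0$. A *gap* is an odd integer $g$ with $0<g<u$. Its *digits* $a_1,\dots,a_H$ are defined by

$$g_1=g,\qquad a_j=\lceil g_j/u_j\rceil,\qquad g_{j+1}=a_ju_j-g_j. \tag{4}$$

By induction, $g_j$ is odd and $0<g_j<u_{j-1}$. Hence $a_j\in[r]$ and $g_{H+1}=1$. Running (4) backwards shows that every sequence in $[r]^H$ is the digit sequence of a gap.

The *bits* of a number $a\in[r]$ are the $\rho$ binary digits of $a-1$. A gap thus has $H\rho$ bits, which can be prescribed freely. Its *leading bit* is the most significant bit of $a_1$. This bit equals $1$ exactly when $g>u/2$.

**Lemma 5.** *Let $v_0$ be an input node and $v_1$ a neuron of level one with no parallel synapses. By adding input nodes, and linear neurons with $O(Hr\rho)$ parameters of fixed value, one obtains a simple network of depth $H+1$ with the following property. For each bit position there is a setting of the new inputs such that, whenever $v_0$ fires at $z_0\le T-3u$ and $v_1$ fires at $z_0+g$ for a gap $g$, the output node fires before $T$ if this bit of $g$ is $1$, and at $T$ otherwise.*

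*If $H$ is even and parallel synapses are allowed, depth $H/2+2$ suffices.*

*Proof.* Suppose a node fires at time $z$, and let $B$ be a finite union of disjoint intervals $[\alpha,\alpha')$ with nonnegative integer endpoints. We can add the indicator function of $z+B$ to the potential of another neuron. For each interval, use a synapse of weight $1$ and delay $\alpha$, and one of weight $-1$ and delay $\alpha'$. To avoid parallel synapses, route each of them through its own *relay*. This is a neuron with threshold $1$ and a single synapse of weight $1$ and delay $0$.

*Extracting the digits.* Put $z_j=z_{j-1}+g_j$ for $j\in[H]$. These times are less than $z_0+2u<T$. By (4),

$$z_{j+1}=z_{j-1}+a_ju_j\qquad(1\le j<H).$$

For $1\le j<H$, let $v_{j+1}$ have threshold $2$. It receives a synapse of weight $1$ and delay $0$ from $v_j$. Through relays from $v_{j-1}$, it also receives the indicator of

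$$z_{j-1}+\bigcup_{a\in[r]}[au_j,au_j+1).$$

It fires at the first point of this set that is at least $z_j$, which is $z_{j+1}$. By induction, $v_j$ fires at $z_j$ and has level $j$.

*Selecting a bit.* The potential of each neuron introduced so far never exceeds its threshold. Such a neuron can be *gated* by an input node: add a synapse of weight $1$ and delay $0$ from that node, and raise the threshold by $1$. The neuron then behaves as before if the input fires at time $0$, and does not fire by time $T$ if the input is silent.

The output node has threshold $2$ and a synapse of weight $2$ and delay $0$ from an input node that always fires at $T$. For every $(j,b)\in[H]\times[\rho]$, introduce an input node $c_{j,b}$. Let $B_{j,b}$ be the union of the intervals $[(a-1)u_j,au_j)$ over those $a\in[r]$ whose $b$-th bit is $1$. Give the output node the indicators of

$$z_j+[0,1)\qquad\text{and}\qquad z_{j-1}+B_{j,b}$$

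through relays gated by $c_{j,b}$. There is one exception. For $z_H+[0,1)$, use two copies of $v_H$ gated by $c_{H,b}$ in place of the two relays. The original $v_H$ is then not needed. All predecessors of the output node have level at most $H$.

Fire $c_{j,b}$ at time $0$ and leave the other gating inputs silent. The output node fires before $T$ exactly when $g_j\in B_{j,b}$, that is, when the $b$-th bit of $a_j$ is $1$. The construction uses $O(Hr\rho)$ parameters.

*Parallel synapses.* Omit the relays in the extraction step. For odd $j$ with $j+2\le H$, replace $v_{j+2}$ by a neuron of threshold $2$ that receives the indicators of

$$z_j+\bigcup_{a\in[r]}[au_{j+1},au_{j+1}+1)\qquad\text{and}\qquad z_{j-1}+\bigcup_{a\in[r]}[au_j,au_j+u_{j+1}).$$

The intervals of the second set with $a<a_j$ begin before $z_j$, so they end before the first set begins. The interval with $a=a_j$ is $[z_{j+1},z_{j+1}+u_{j+1})$, and its first point in the first set is $z_{j+2}$. Hence $v_{j+2}$ still fires at $z_{j+2}$.

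Now $v_j$ has level $\lfloor j/2\rfloor+1$ for $j\ge1$. For even $H$, the same selection step gives depth $H/2+2$. □

The next lemma lets us store information in the order of the synapses. Its proof is the usual random argument with Hall's theorem, familiar from multiple-choice hashing.

**Lemma 6.** *Suppose that $N=n-\lceil r\ln(2rn^2)\rceil\ge1$. There are maps $h_1,\dots,h_N:[n]\to[r]$ such that for every $y\in[r]^N$ some injection $\pi:[N]\to[n]$ satisfies $h_\beta(\pi(\beta))=y_\beta$ for all $\beta$.*

*Proof.* Choose all values $h_\beta(i)$ independently and uniformly. If Hall's condition fails for some $y$, then for some $s\in[N]$ there are $s$ indices $\beta$ whose sets $h_\beta^{-1}(y_\beta)$ lie in a common set of size $s-1$. There are at most $(rn^2)^s$ choices of these indices, their values $y_\beta$, and the common set. For each choice, the event has probability at most $(1-1/r)^{s(n-N)}\le(2rn^2)^{-s}$. The failure probability is thus at most $\sum_{s=1}^N2^{-s}<1$. □

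For $n$ and $N$ as in Lemma 6, set $T=(N+5)u$ and

$$\kappa=\min\{n,\lfloor\log\max(k,1)\rfloor\},\qquad
\sigma=\begin{cases}\rho&\text{if }p=1,\\ \rho+\kappa+\lfloor\log p\rfloor-2&\text{if }p\ge2.\end{cases}$$

A *query* to a neuron consists of an input vector, a time $z_0\le(N+2)u$, and a bit position. If the neuron fires at $z_0+g$ for a gap $g$, its *answer* is the bit of $g$ in that position.

**Lemma 7.** *There is a neuron of type $(p,k)$ with $n+r+O(\log(n\sigma))$ synapses, each from its own input node, and there are*

$$N\big((H+1)\rho-1\big)+n\sigma$$

*queries whose answers can be prescribed arbitrarily by choosing the weights and delays. If $p\ge2$, then $n\sigma$ of these queries have $z_0=(N+2)u$ and ask for the leading bit.*

*Proof.* The neuron has threshold $n$ and the following synapses.

- There are $n$ *data synapses*, indexed by $[n]$, with weights in $[1,1+1/n)$ and delays at most $(N+1)u$. Only their parameters depend on the prescribed answers.
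- The *bias synapses* have weights $2^l/n$ for integers $0\le l\le2\log n$. By firing a subset of them at time $0$, a query can supply as bias any multiple of $1/n$ in $[0,n]$.
- There are $r$ *clock synapses* of weight $1/(nr)$.
- If $p\ge2$, there are $\lceil\log(n\sigma+1)\rceil$ *address synapses* of weight $1$. Each pair $(i,b)\in[n]\times[\sigma]$ has its own nonempty set of these as its address.

All synapses other than the data synapses have delay $0$.

For $p=1$ the neuron is linear. For $p\ge2$ it has one cluster for each $R\subseteq[\kappa]$, consisting of all synapses except the data synapses in $R$. If $J$ contains no address synapse, put $f_J=\sum_{i\in J}w_i/\nu_i$, where $\nu_i\ge1$ is the number of clusters containing $i$. The neuron then acts linearly whenever the address inputs are silent.

*Delays and order.* Given an injection $\pi:[N]\to[n]$ and gaps $\gamma_1,\dots,\gamma_N<u/2$, put

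$$d_{\pi(\beta)}=\beta u+\gamma_\beta.$$

Give the remaining data synapses delay $(N+1)u$.

A query for the index $\beta$ has $z_0=\beta u$ and bias $n-\beta$. It fires each data input $i$ at a time $x_i\in\{0,u/2\}$. For every $\beta'\in[N]$, the pulse of $\pi(\beta')$ begins in $(\beta'u,(\beta'+1)u)$. Hence $\pi(\beta)$ is the $\beta$-th data synapse to become active. Any $\beta-1$ data weights sum to less than $\beta$, and any $\beta$ of them sum to at least $\beta$. Whatever the data weights are, the neuron therefore fires at $z_0+g$, where $g$ is the gap

$$g=\gamma_\beta+x_{\pi(\beta)}.$$

For each $\beta$ we use two kinds of queries.

1. Take all $x_i=0$ and ask for one of the $H\rho-1$ bits other than the leading bit. These answers can be prescribed through $\gamma_\beta$.
2. For $b\in[\rho]$, let $x_i$ be $u/2$ times the $b$-th bit of $h_\beta(i)$, and ask for the leading bit. The answer is the $b$-th bit of $h_\beta(\pi(\beta))$. By Lemma 6, all these answers can be prescribed simultaneously through $\pi$.

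This gives $N((H+1)\rho-1)$ queries.

The remaining $n\sigma$ queries read the weights. They have $z_0=(N+2)u$ and fire the $a$-th clock input at $z_0+au_1-1$, for every $a\in[r]$. If the neuron fires at the $a$-th clock pulse, it produces a gap with first digit $a$. A data input fired at time $0$ has become active before the first clock pulse, so the answers will not depend on the delays.

*Weights for $p=1$.* Put $w_i=1+(r-\alpha_i)/(nr)$ with $\alpha_i\in[r]$. To read $\alpha_i$, fire data input $i$ at time $0$ and supply the bias $n-1-1/n$. Just before the first clock pulse, the potential is $n-\alpha_i/(nr)$. The neuron thus fires at clock pulse $\alpha_i$, and we can query each of the $\rho$ bits of $\alpha_i$.

*Weights for $p\ge2$.* Choose the data weights from a fixed set $\Omega\subset[1,1+1/n)$ of $2^\sigma$ points, identified with $\{0,1\}^\sigma$. Let $\Omega_b$ consist of the points whose $b$-th bit is $0$. For each $(i,b)$, split $\Omega_b$ into possibly empty sets $A(i,b,a,R)$ of size at most $\lfloor p/2\rfloor$, indexed by $a\in[r/2]$ and $R\subseteq[\kappa]\setminus\{i\}$. This is possible because

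$$(r/2)\,2^{\kappa-1}\lfloor p/2\rfloor\ge2^{\sigma-1}.$$

For each such set $A$, define

$$\phi_A(w)=\begin{cases}n-\prod_{\omega\in A}(w-\omega)^2&\text{if }\kappa=0,\\[3pt] n\big/\big(1+\lambda\prod_{\omega\in A}(w-\omega)^2\big)&\text{if }\kappa\ge1.\end{cases}$$

Then $\phi_A=n$ on $A$. Fix $\lambda>0$ so large that $\phi_A<n2^{-\kappa}$ on $\Omega\setminus A$ for all these sets. For $\kappa=0$ this inequality holds automatically.

Suppose that $J$ consists of the address of $(i,b)$, the first $a$ clock synapses, and the data synapses in $[n]\setminus R$, where $R\subseteq[\kappa]$. Put

$$f_J=\begin{cases}\phi_{A(i,b,a,R)}(w_i)&\text{if }1\le a\le r/2\text{ and }i\notin R,\\ n&\text{if }a>r/2.\end{cases}$$

All interactions not yet defined are zero. The degrees are at most $p$. There is no divisive cluster if $\kappa=0$, and there are at most $2^\kappa\le k$ otherwise.

The query $(i,b)$ fires its address and all data inputs at time $0$, supplies no bias, and asks for the leading bit. The potential is zero until the first clock pulse. At clock pulse $a\le r/2$ it equals

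$$\sum_{R\subseteq[\kappa]\setminus\{i\}}\phi_{A(i,b,a,R)}(w_i).$$

If $w_i\in\Omega_b$, one of these sums contains a term equal to $n$, and its other terms, if any, are positive. The neuron fires by clock pulse $r/2$, and the answer is $0$. If $w_i\notin\Omega_b$, all these sums are less than $n$. The neuron then fires at clock pulse $r/2+1$, and the answer is $1$. In both cases the answer is the $b$-th bit of $w_i$. □

*Proof of Theorem 4.* Let $x=W/D$, and let $r$ be the largest power of two not exceeding $x/\log^2x$. Then $\rho=(1-o(1))\log x$, and $r\le W/\log^2W$ for large $x$. Take $H=D-1$ in (a), $H=2D-4$ in (b), and $H=2$ in (c).

The decoder of Lemma 5 has $O(Hr\rho)=O(W/\log x)=o(W)$ parameters. For $n\le W$, condition (3) gives $\log(n\sigma)=o(W)$, so the neuron of Lemma 7 has $2n+o(W)$ parameters. We can therefore choose $n=(1-o(1))W/2$ so that the total is at most $W$. Then $N=(1-o(1))W/2$. Since $k\le2^{W/2}$, we also have

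$$\sigma\ge\rho+(1-o(1))\log q-4.$$

For (a) and (b), use the neuron of Lemma 7 as $v_1$ in Lemma 5. The resulting network has depth at most $D$. Each query specifies an input vector for it, and these vectors are shattered with output threshold $T$. Their number is at least

$$(1-o(1))\frac W2\big[(H+2)\log x+\log q\big].$$

For (c), take the neuron of Lemma 7 alone, with output threshold $(N+2)u+u/2$. It shatters the input vectors of the $n\sigma$ weight queries. □

Together, the two theorems give the exact asymptotics.

**Corollary 8.** *Assume (3). If $D\ge4$ is even, or $D\to\infty$, or $\log q/\log W\to\infty$, then*

$$\Psi(W,D,p,k)=(1+o(1))\frac W2\Big[(D+1)\log\frac WD+\log q\Big].$$

*In the last two cases,*

$$\Psi^*(W,D,p,k)=(1+o(1))\frac W2\Big[2D\log\frac WD+\log q\Big].$$

*The same formulas hold for the largest VC dimension.*

*Proof.* Under (3), the term $O(WD)$ in Theorem 1 is negligible. For simple networks and even $D$ we have $2L+1=D+1$, which matches Theorem 4(a).

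In the other cases, use Theorem 4(a) or (b) if $D\ge3$, and (c) if $D\le2$. The bracketed expressions in the upper and lower bounds differ from the stated ones by $O(\log(W/D))$. This is negligible if $D\to\infty$ or $\log q/\log W\to\infty$. □

**Corollary 9.** *Let $p\ge2$, $\log p=o(W)$, and $D=o(W)$, and place no restriction on the clusters. The largest pseudo-dimension is then $(1/4+o(1))W^2$, with or without parallel synapses. A single neuron of degree two attains this value asymptotically.*

*Proof.* Take $k=\lfloor2^{W/2}\rfloor$. Apply Theorem 1, noting that $D\log(W/D)=o(W)$, and apply Theorem 4(c) with degree two. □

## 6 Discussion

The construction accounts for each term in the formula. An extremal simple network of even depth has about $W/2$ synapses. Asymptotically, each stores $(D-1)\log(W/D)$ bits in the fine part of its delay, $\log(W/D)$ bits in its position among the other synapses, and $\log(W/D)+\log q$ bits in its weight. Depth increases only the contribution of the delays, and nonlinearity only that of the weights. At large depth, parallel synapses double the depth term.

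Corollary 9 contradicts Theorem 1 and Corollary 4 of [10] as stated. These allow arbitrarily many overlapping clusters and would give $O(W\log W)$ for one neuron of degree two. The difficulty lies in [10, Lemma 2], which bounds the number of components of the zero set of a sum of rational functions independently of the number of summands. For large $\lambda$ and almost every $c\in(1/4,3/4)$, the function

$$\sum_{a=1}^k\frac1{1+\lambda(w-a)^2}-c$$

has at least $2k$ real zeros, all simple, whereas that lemma allows at most $12$.

Theorem 1 above shows that the order $O(WD\log(WDp))$ is nevertheless a valid upper bound for polynomial interactions, and for polynomially many clusters. It also gives $O(W^2+W\log p)$ for all networks, which confirms the order of the bound in [10, Theorem 5].

Our lower bounds concern the maximum over architectures. They use finely resolved firing times and, for $p\ge2$, the freedom in the model to specify an interaction for each active set. Particular architectures can have much smaller dimension.

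## 7 Conclusion

We have determined the largest pseudo-dimension of simple spiking networks up to a factor $1+o(1)$, jointly in size, depth, degree, and number of divisive clusters. Under (3), the formula covers every even depth from four on and all growing depths.

Some constants remain undetermined. For fixed odd $D\ge3$ and bounded $q$, the coefficient of $W\log W$ lies between $(D+1)/2$ and $(D+2)/2$. For bounded $q$, the exact constant is also open when $D\le2$, when the depth is fixed and parallel synapses are allowed, and when $D$ is proportional to $W$.
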